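# Weak cluster points and strong convergence of paths and iterative algorithms under a uniformly Gâteaux differentiable norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be a continuous pseudocontraction with a fixed point on a closed convex subset of a real Banach space whose norm is uniformly Gâteaux differentiable. We prove that all viscosity paths of $T$ converge strongly if and only if the paths with constant anchor have weak cluster points for a dense set of anchors. Neither reflexivity, nor normal structure, nor a fixed point property is assumed. Under standard parameter conditions, the same criterion governs an iterative algorithm with errors for $m$-accretive operators that have a zero. Examples show that the fixed point cannot be dispensed with, that smoothness of the norm is not enough, and that a weak cluster point for one anchor is not enough. In particular, we construct a Banach space with a uniformly Gâteaux differentiable norm that fails the weak fixed point property.

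**MSC:** 47H06; 47H09; 47H10; 47J25; 46B20

**Keywords:** accretive operator; pseudocontraction; viscosity path; uniformly Gâteaux differentiable norm; weak fixed point property

## 1 Introduction and preliminaries

Throughout, $E$ is a real Banach space, $C\subset E$ is nonempty, closed and convex, and $B(x,R)$ denotes a closed ball. The space is *smooth* if
$$\lim_{t\to0}\frac{\|x+th\|-\|x\|}{t}$$
exists whenever $\|x\|=1$ and $h\in E$. In that case each $x$ determines a unique $j(x)\in E^*$ with $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. The norm is *uniformly Gâteaux differentiable* if, for each fixed $h$, the limit is uniform in $x$. By convexity and homogeneity, this is equivalent to
$$\sup_{\|b\|\ge a}\big(\|b+\mu h\|+\|b-\mu h\|-2\|b\|\big)=o(\mu)\quad(\mu\downarrow0)\tag{1.1}$$
for all $h\in E$ and $a>0$. It implies that each function $x\mapsto\langle h,j(x)\rangle$ is uniformly continuous on bounded sets.

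Let $E$ be smooth. A mapping $T:C\to C$ is a *pseudocontraction* if
$$\langle Tx-Ty,j(x-y)\rangle\le\|x-y\|^2\qquad(x,y\in C).$$
Every nonexpansive mapping is one. If the right side can be replaced by $\alpha\|x-y\|^2$ with $\alpha\in(0,1)$, we speak of a *strong pseudocontraction* with coefficient $\alpha$. We write $F(T)$ for the fixed point set.

A continuous pseudocontraction $T:C\to C$ and a continuous strong pseudocontraction $f:C\to C$ determine a *path*
$$x_t=tf(x_t)+(1-t)Tx_t,\qquad 0<t<1.\tag{1.2}$$
When $f$ is a constant $u$, we call $u$ the *anchor*. A *weak cluster point* of the path will mean the weak limit of a sequence $x_{t_n}$ with $t_n\to0$.

For nonexpansive $T$ with a fixed point and constant $f$, strong convergence of (1.2) as $t\to0$ is due to Browder [1] in Hilbert spaces and to Reich [2] in uniformly smooth spaces. Takahashi and Ueda [3] and Morales and Jung [4] treated accretive operators and pseudocontractions in reflexive spaces with a uniformly Gâteaux differentiable norm, assuming the fixed point property for nonexpansive mappings. Contractions $f$ were studied by Moudafi [5] and Xu [6], and strong pseudocontractions by Morales [7]. Our starting point is the following result.

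**Theorem** (Qin, Cho and Wang [8, Theorem 2.1]). *Suppose that $E$ is reflexive, has normal structure and has a uniformly Gâteaux differentiable norm. If $F(T)\neq\emptyset$ and $f$ is bounded, then (1.2) converges strongly to a fixed point of $T$.*

The usual proof minimizes an asymptotic distance to the path and then finds a fixed point among the minimizers. Reflexivity serves the first step. Normal structure, through Kirk's theorem [9], serves the second, and strict convexity can serve instead. A recent preprint of OpenAI [10] proves that every reflexive space has the fixed point property, which makes normal structure superfluous in this argument. An extension to weakly compact convex sets in spaces with the Radon–Nikodým property is recorded in [11, Section 6], where it is credited to a note of Tanaka.

For a linear contraction much more is known. By the Abel form of the mean ergodic theorem of Yosida and Kakutani [12, Chapter VIII], the path with anchor $u$ converges strongly as soon as it has a weak cluster point. This suggests three questions about spaces with a uniformly Gâteaux differentiable norm.

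1. If $F(T)\ne\emptyset$, does the existence of weak cluster points for all anchors force strong convergence?
2. Do such spaces have the *weak fixed point property*, that is, does every nonexpansive self-mapping of a nonempty weakly compact convex set have a fixed point? If so, the usual proof would cover weakly compact domains.
3. Does the implication in question 1 hold one anchor at a time, as in the linear case?

The answer to the first question is yes, and a dense set of anchors suffices (Theorem 2.1). The condition obtained is necessary as well as sufficient. The other two answers are no (Examples 2.12 and 2.13). None of our proofs uses [10].

We work with accretive operators. An operator $A\subset E\times E$, with domain $D(A)$ and range $R(A)$, is *accretive* if $\langle a-b,j(x-y)\rangle\ge0$ whenever $a\in Ax$ and $b\in Ay$. It is *$m$-accretive* if, in addition, $R(I+rA)=E$ for all $r>0$. The resolvent $J_r=(I+rA)^{-1}$ is nonexpansive on $R(I+rA)$, and its fixed points are the zeros of $A$. Wherever the terms are defined,
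$$\|x-J_rx\|\le r\|a\|\quad(a\in Ax),\qquad \|J_rx-J_sx\|\le|1-s/r|\,\|x-J_rx\|.\tag{1.3}$$

For $m$-accretive $A$, Theorem 2.5 of [8] concerns the algorithm
$$\begin{cases}y_n=\beta_nx_n+\gamma_nJ_{r_n}(x_n+e_{n+1})+\delta_nw_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n,\qquad n\ge0.\end{cases}\tag{1.4}$$
There $E$ is reflexive with a uniformly Gâteaux differentiable norm, $\overline{D(A)}$ is convex and has normal structure, and $\{w_n\}$ is the image of a bounded sequence under a sunny nonexpansive retraction onto $\overline{D(A)}$. In uniformly convex spaces, Aoyama and Toyoda [13] obtained weaker parameter conditions for the basic Halpern-type proximal scheme. Our concern is the geometry. Theorem 2.8 replaces reflexivity and the assumptions on $\overline{D(A)}$ by a necessary and sufficient condition.

We shall use four known results.

**Lemma 1.1** [14]. *A continuous strong pseudocontraction of $C$ into itself has exactly one fixed point.*

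In particular, (1.2) has a unique solution for each $t$.

**Lemma 1.2** [15]. *Let $\tau\ge0$ be continuous on a complete metric space $(Z,d)$, and let $q\in Z$ and $\varepsilon>0$. There is $p\in Z$ such that $\tau(p)\le\tau(q)$ and $\tau(p')\ge\tau(p)-\varepsilon d(p,p')$ for all $p'\in Z$.*

**Lemma 1.3** [16]. *Let $\{v_n\}$ and $\{k_n\}$ be bounded in $E$, and let $v_{n+1}=b_nv_n+(1-b_n)k_n$, where $b_n\in[0,1]$ and $0<\liminf b_n\le\limsup b_n<1$. If $\limsup(\|k_{n+1}-k_n\|-\|v_{n+1}-v_n\|)\le0$, then $\|k_n-v_n\|\to0$.*

**Lemma 1.4** [17]. *Let nonnegative numbers satisfy $a_{n+1}\le(1-t_n)a_n+b_n+c_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$, $b_n=o(t_n)$ and $\sum c_n<\infty$. Then $a_n\to0$.*

## 2 Main results

**Theorem 2.1.** *Let $E$ be a real Banach space with a uniformly Gâteaux differentiable norm, let $C\subset E$ be nonempty, closed and convex, and let $T:C\to C$ be a continuous pseudocontraction with $F(T)\ne\emptyset$. The following are equivalent.*

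*(a) For each $u$ in a dense subset of $C$, the path with anchor $u$ has a weak cluster point.*

*(b) For every continuous strong pseudocontraction $f:C\to C$, the path (1.2) converges strongly, as $t\to0$, to the unique $x^*\in F(T)$ such that*
$$\langle f(x^*)-x^*,j(x^*-p)\rangle\ge0\qquad\text{for all }p\in F(T).$$

The cluster points in (a) are not assumed to be fixed points.

The proof rests on four lemmas. In all of them the norm is uniformly Gâteaux differentiable and $A$ is an accretive operator with
$$D(A)\subset C\subset\bigcap_{r>0}R(I+rA),\qquad Z:=A^{-1}(0)\ne\emptyset.\tag{2.1}$$
The set $Z$ is closed. By an *invariant set* we mean a nonempty closed convex $D\subset C$ such that $J_r(D)\subset D$ for all $r>0$.

Let $\mathcal W$ be the set of weakly convergent sequences $z=\{z_n\}$ in $C$ with $\|z_n-J_rz_n\|\to0$ for every $r>0$. Write $\bar z$ for the weak limit, which lies in $C$, and define
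$$\tau_z(x)=\limsup_n\|x-z_n\|,\qquad g(x)=\inf_{z\in\mathcal W}\tau_z(x).$$
The function $g$ is 1-Lipschitz and vanishes on $Z$. Since the norm is weakly lower semicontinuous and $\mathcal W$ is closed under taking subsequences,
$$\|x-\bar z\|\le\tau_z(x),\qquad g(x)\le\liminf_n\|x-z_n\|\qquad(z\in\mathcal W).\tag{2.2}$$

The functions $\tau_z$, and the functions $\operatorname{dist}(\cdot,D)$ with $D$ invariant, are convex and 1-Lipschitz, and they do not increase under any $J_r$. Hence their nonempty sublevel sets in $C$ are invariant. Nonempty intersections of invariant sets are also invariant. The use of these sublevel sets together with the first inequality in (2.2) is familiar from the Goebel–Karlovitz lemma; see [18].

We consider the following condition.

> **(W)** For every invariant set $D$ and every $\delta>0$, some $z\in\mathcal W$ satisfies $\operatorname{dist}(z_n,D)\le\delta$ for all $n$.

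The first lemma contains the main idea. A suitable short step from an invariant set towards a point $w$ increases $g$ at a rate controlled by the size of the set, however distant $w$ may be.

**Lemma 2.2.** *Assume (W). Let $x_0,w\in C$ and $\eta,R>0$. There is $\mu\in(0,1)$ such that every invariant set $D\subset B(x_0,R)$ contains a point $x$ with*
$$g\big((1-\mu)x+\mu w\big)\le\max\{\eta,\inf_Dg\}+4\mu R.$$

*Proof.* We first show that
$$g(\bar y)\le\tau_y(v)\qquad(y\in\mathcal W,\ v\in C).\tag{2.3}$$
Given $\varepsilon>0$, apply (W) to the set $\{x\in C:\tau_y(x)\le\tau_y(v)\}$. We obtain $z'\in\mathcal W$ with $\tau_y(z'_n)\le\tau_y(v)+\varepsilon$ for all $n$. By (2.2),
$$g(\bar y)\le\limsup_n\|\bar y-z'_n\|\le\tau_y(v)+\varepsilon,$$
which proves (2.3).

Put $h=w-x_0$. By (1.1) we may choose $\mu\in(0,1)$ so that $\mu(\|h\|+R)\le\eta/2$ and
$$\|b+\mu h\|+\|b-\mu h\|\le2\|b\|+\mu R\qquad(\|b\|\ge\eta/4).\tag{2.4}$$
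Let $D\subset B(x_0,R)$ be invariant and put $\rho=\inf_Dg$. If $\rho<\eta/2$, any $x\in D$ with $g(x)<\eta/2$ will do, because $\mu\|w-x\|\le\eta/2$.

Suppose that $\rho\ge\eta/2$, and fix $0<\delta<\min\{\eta/4,\mu R/10\}$. Choose $z\in\mathcal W$ for which $\{x\in D:\tau_z(x)\le\rho+\delta\}$ is nonempty. Applying (W) to this set gives $y\in\mathcal W$ with
$$\operatorname{dist}(y_m,D)\le\delta,\qquad\tau_z(y_m)\le\rho+2\delta\qquad\text{for all }m.$$
By convexity, $\operatorname{dist}(\bar y,D)\le\delta$ as well, so $g(\bar y)\ge\rho-\delta$. The point $v=(\bar z+\mu w)/(1+\mu)$ belongs to $C$. By (2.3) we can therefore fix $m$ with
$$\|y_m-v\|\ge\rho-2\delta.$$

Set $k=w-y_m$ and $b_n=y_m-z_n$. Then $\|k-h\|\le R+\delta$ and, by (2.2),
$$\eta/4<\rho-\delta\le g(y_m)\le\liminf_n\|b_n\|\le\limsup_n\|b_n\|\le\rho+2\delta.$$
The sequence $b_n-\mu k$ converges weakly to $(1+\mu)(y_m-v)$. Hence
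$$\liminf_n\|b_n-\mu k\|\ge\rho-2\delta.$$
Now apply (2.4) to $b_n$ for large $n$, and replace $h$ by $k$ at a cost of at most $2\mu(R+\delta)$. This gives
$$\begin{aligned}g(y_m+\mu k)&\le\limsup_n\|b_n+\mu k\|\\&\le2(\rho+2\delta)-(\rho-2\delta)+\mu R+2\mu(R+\delta)\\&\le\rho+3\mu R+8\delta.\end{aligned}$$
Finally, take $x\in D$ with $\|x-y_m\|\le2\delta$. Then
$$g((1-\mu)x+\mu w)\le\rho+3\mu R+10\delta\le\rho+4\mu R.\qquad\square$$

A Gronwall-type argument now carries the equality $g=0$ from a single zero to every invariant set.

**Lemma 2.3.** *If (W) holds, then every invariant set contains a zero of $A$.*

*Proof.* We claim that $\inf_Kg=0$ for every invariant set $K$. Suppose instead that $\inf_Kg=2c>0$. With $d=\operatorname{dist}(\cdot,K)$ we have $g+d\ge2c$.

Fix $p\in Z$ and put $M=42/c$. Choose $\theta\in(0,c)$ with $(5M+1)\theta\le\log2$, and set
$$\eta=\tfrac12\theta e^{-Md(p)},\qquad L=\frac1M\log\frac\theta\eta,\qquad\kappa=\frac1{1+L}.$$
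On $C$ define
$$G=\max\{g,\eta\},\qquad\Phi=\log G+Md.$$
Then $\log\eta\le\inf_C\Phi\le\Phi(p)<\log\theta$. Moreover,
$$\Phi(x)<\log\theta\quad\Longrightarrow\quad G(x)<\theta\ \text{ and }\ c<d(x)<L.\tag{2.5}$$

Choose $x_0\in C$ with
$$\Phi(x_0)<\min\{\log\theta,\ \inf_C\Phi+\kappa\eta\},$$
and then $w\in K$ with $\|w-x_0\|\le L$. Put $b=G(x_0)$, so that $\eta\le b<\theta$. Take $z\in\mathcal W$ with $\tau_z(x_0)\le2b$. The invariant set $D_0=\{x\in C:\tau_z(x)\le2b\}$ contains $x_0$ and lies in $B(x_0,4b)$. Define
$$d_0=\operatorname{dist}(\cdot,D_0),\qquad\Psi=\Phi+\kappa d_0.$$
Let $\mu$ be given by Lemma 2.2 for $x_0,w,\eta$ and $R=5b$.

Consider any $x\in C$ with $\Psi(x)\le\Psi(x_0)=\Phi(x_0)$. By (2.5), $d(x)>c$. By the choice of $x_0$, we have $d_0(x)\le\eta\le b$. Thus the invariant set
$$D=\{y\in C:d(y)\le d(x),\ d_0(y)\le d_0(x)\}$$
contains $x$ and lies in $B(x_0,5b)$. In particular $d(x)\le d(x_0)+5b$, and so
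$$\log G(x)=\Phi(x)-Md(x)\ge\log b-\kappa\eta-5Mb\ge\log(b/2).$$

Lemma 2.2 provides $y\in D$ such that $x'=(1-\mu)y+\mu w$ satisfies
$$G(x')\le G(x)+20\mu b\le(1+40\mu)G(x).$$
Since $d(w)=0$ and $d_0(w)\le L$, convexity gives
$$d(x')\le d(x)-\mu c,\qquad d_0(x')\le d_0(x)+\mu L.$$
Consequently
$$\Psi(x')\le\Psi(x)+40\mu-42\mu+\mu=\Psi(x)-\mu.$$
The number $\mu$ does not depend on $x$, so this step can be repeated indefinitely, starting from $x_0$. That contradicts $\Psi\ge\log\eta$ and proves the claim.

By the claim, for every invariant $K$ and $\varepsilon>0$ there is $z\in\mathcal W$ such that $\{x\in K:\tau_z(x)\le\varepsilon\}$ is nonempty. This set is invariant and has diameter at most $2\varepsilon$. Hence $K$ contains a decreasing sequence of invariant sets whose diameters tend to zero. Their intersection is a single point, and that point is fixed by every $J_r$. $\square$

The next lemma adapts the minimization argument of [2, 3]. Minimizers need not exist here, and Ekeland's principle takes their place.

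**Lemma 2.4.** *Assume that every invariant set contains a zero. Let $f:C\to C$ be a continuous strong pseudocontraction, and let $\xi_s\in D(A)$ satisfy*
$$f(\xi_s)-\xi_s\in sA\xi_s\qquad(s>0).$$
*Suppose there are $q\in Z$ and $R>0$ such that $\limsup_{s\to\infty}\|\xi_s-q\|\le R$ and $f$ is bounded on $C\cap B(q,2R)$. Then $\xi_s$ converges strongly, as $s\to\infty$, to the unique $x^*\in Z$ such that $\langle f(x^*)-x^*,j(x^*-p)\rangle\ge0$ for all $p\in Z$.*

*Proof.* Let $\alpha$ be the coefficient of $f$. For $p\in Z$, accretivity gives
$$\langle f(\xi_s)-\xi_s,j(\xi_s-p)\rangle\ge0,\tag{2.6}$$
and therefore
$$(1-\alpha)\|\xi_s-p\|^2\le\langle f(p)-p,j(\xi_s-p)\rangle.\tag{2.7}$$

Put $\tau(x)=\limsup_{s\to\infty}\|x-\xi_s\|$. Let $x\in C$ and $y=J_rx$. Since $A$ and $I-f$ are accretive,
$$\langle x-y,j(y-\xi_s)\rangle\ge\frac rs\langle f(\xi_s)-\xi_s,j(y-\xi_s)\rangle\ge\frac rs\langle f(y)-y,j(y-\xi_s)\rangle.$$
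It follows that $\|y-\xi_s\|\le\|x-\xi_s\|+(r/s)\|f(y)-y\|$. Thus $\tau(J_rx)\le\tau(x)$.

Given $\varepsilon>0$, let $p\in Z$ be as in Lemma 1.2. Then $\|p-q\|\le\tau(p)+\tau(q)\le2R$. For $x\in C$, the set
$$\{y\in C:\tau(y)\le\tau(x),\ \|y-p\|\le\|x-p\|\}$$
is invariant, so it contains some $p'\in Z$. Hence
$$\tau(x)\ge\tau(p')\ge\tau(p)-\varepsilon\|x-p\|\qquad(x\in C).\tag{2.8}$$

Suppose that $\tau(p)>0$, and put $h=f(p)-p$. By (2.7),
$$\|\xi_s-p+\lambda h\|\ge(1+\lambda(1-\alpha))\|\xi_s-p\|\qquad(\lambda>0).$$
By (1.1), as $\lambda\downarrow0$,
$$\|\xi_s-p-\lambda h\|\le(1-\lambda(1-\alpha))\|\xi_s-p\|+o(\lambda),$$
uniformly over those $s$ with $\|\xi_s-p\|\ge\tau(p)/2$. For all other $s$, the left side is at most $\tau(p)/2+\lambda\|h\|$. Therefore
$$\tau(p+\lambda h)\le(1-\lambda(1-\alpha))\tau(p)+o(\lambda).$$
Since $p+\lambda h\in C$ for $0<\lambda<1$, comparison with (2.8) yields
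$$(1-\alpha)\tau(p)\le\varepsilon\|f(p)-p\|.$$
This also holds when $\tau(p)=0$. The last norm is bounded independently of $\varepsilon$, so $\inf_Z\tau=0$. Thus $\{\xi_s\}$ is Cauchy as $s\to\infty$, and its limit $x^*$ lies in $Z$.

Passing to the limit in (2.6) gives the variational inequality. If $y^*$ is another solution, adding the two inequalities gives $(1-\alpha)\|x^*-y^*\|^2\le0$. $\square$

**Lemma 2.5.** *The following are equivalent.*

*(i) The set of $u\in C$ such that $\{J_{r_n}u\}$ converges weakly for some $r_n\to\infty$ has closure containing $D(A)$.*

*(ii) Condition (W) holds.*

*(iii) For every $u\in C$, $J_ru$ converges strongly, as $r\to\infty$, to the unique $Qu\in Z$ with $\langle u-Qu,j(p-Qu)\rangle\le0$ for all $p\in Z$.*

*Proof.* Assume (i), and let $D$ be invariant and $\delta>0$. Since $J_1(D)\subset D$, there is $x\in D\cap D(A)$. Choose $u\in C$ with $\|u-x\|\le\delta$ and $r_n\to\infty$ such that $z_n=J_{r_n}u$ converges weakly. Then
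$$\operatorname{dist}(z_n,D)\le\|J_{r_n}u-J_{r_n}x\|\le\delta.$$
By (1.3), $\|z_n-J_rz_n\|\le r\|u-z_n\|/r_n\to0$. This proves (ii).

If (ii) holds, apply Lemmas 2.3 and 2.4 with $f\equiv u$ and $\xi_s=J_su$, noting that $\|J_su-q\|\le\|u-q\|$ for $q\in Z$. This gives (iii), which clearly implies (i). $\square$

*Proof of Theorem 2.1.* Constant mappings $f$ show that (b) implies (a).

Assume (a), and let $A=I-T$ with domain $C$. By Lemma 1.1, condition (2.1) holds with $Z=F(T)$, and the path with anchor $u$ is $J_{(1-t)/t}u$. By Lemmas 2.5 and 2.3, every invariant set contains a zero. To apply Lemma 2.4 without assuming that $f$ is bounded, we use a continuation argument.

Let $\alpha$ be the coefficient of $f$ and fix $p\in Z$. For $\nu\ge0$ and $s>0$, let $\xi_s^\nu\in C$ solve
$$f(\xi)-\xi+\nu(p-\xi)=sA\xi.\tag{2.9}$$
Up to reparametrization, this is the path of the continuous strong pseudocontraction $f_\nu=(f+\nu p)/(1+\nu)$. In particular, $x_t=\xi^0_{(1-t)/t}$.

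Pairing (2.9) with $j(\xi_s^\nu-p)$ gives
$$\|\xi^\nu_s-p\|\le\frac{\|f(p)-p\|}{1-\alpha+\nu}.\tag{2.10}$$
Subtracting two instances of (2.9) and pairing with $j(\xi_s^\nu-\xi_s^{\nu'})$ gives
$$\|\xi_s^\nu-\xi_s^{\nu'}\|\le\frac{|\nu-\nu'|}{1-\alpha}\|\xi_s^{\nu'}-p\|\le\frac{|\nu-\nu'|\,\|f(p)-p\|}{(1-\alpha)^2}.\tag{2.11}$$

Let $S$ be the set of $\nu\ge0$ for which $\xi^\nu_s$ converges to a point of $Z$ as $s\to\infty$. Since (2.11) is uniform in $s$, the set $S$ is closed.

Let $\nu\in S$, with limit $q$. By continuity, $f$ is bounded on $C\cap B(q,2R)$ for some $R>0$, and so is each $f_{\nu'}$. For $\nu'$ near $\nu$, (2.11) gives $\limsup_s\|\xi_s^{\nu'}-q\|\le R$. Lemma 2.4 then shows that $\nu'\in S$. Thus $S$ is open in $[0,\infty)$.

The same reasoning, with $q=p$ and (2.10), shows that $S$ contains all large $\nu$. Hence $S=[0,\infty)$, and $x_t$ converges to a point of $F(T)$. The variational inequality and its uniqueness follow as at the end of the proof of Lemma 2.4. $\square$

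**Corollary 2.6.** *Let $E$, $C$ and $T$ be as in Theorem 2.1. If $T$ maps bounded sets to relatively weakly compact sets, then (b) holds. It also holds if bounded subsets of $C$ are relatively weakly compact, in particular if $C$ is weakly compact or $E$ is reflexive.*

*Proof.* The path with anchor $u$ is bounded, and $x_t-Tx_t=\frac t{1-t}(u-x_t)\to0$. In either case the Eberlein–Šmulian theorem gives (a). $\square$

**Remark 2.7.** Compared with [8, Theorem 2.1], Theorem 2.1

1. replaces reflexivity by a condition that is also necessary;
2. removes normal structure, with no fixed point property or strict convexity in its place;
3. removes the boundedness of $f$.

Under (a), every nonempty closed convex $K\subset C$ with $T(K)\subset K$ contains a fixed point, since a path with anchor in $K$ stays in $K$. Thus weakly compact convex sets in spaces with a uniformly Gâteaux differentiable norm have the conditional fixed point property of Bruck [19].

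We turn to the algorithm.

**Theorem 2.8.** *Let $E$ be a real Banach space with a uniformly Gâteaux differentiable norm, and let $A$ be $m$-accretive with $A^{-1}(0)\ne\emptyset$. Fix sequences $\alpha_n\in(0,1)$, $\beta_n,\gamma_n,\delta_n\in[0,1]$, $r_n>0$ and $e_n,w_n\in E$ such that*

- *$\beta_n+\gamma_n+\delta_n=1$ and $0<\liminf\beta_n\le\limsup\beta_n<1$;*
- *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- *$\sum\|e_n\|<\infty$, $\sum\delta_n<\infty$, and $\{w_n\}$ is bounded;*
- *$\inf r_n>0$ and $r_{n+1}/r_n\to1$.*

*The following are equivalent.*

*(a) For each $u$ in a set whose closure contains $D(A)$, the sequence $\{J_{s_n}u\}$ converges weakly for some $s_n\to\infty$.*

*(b) For each $u$ in a set whose closure contains $D(A)$, there is $x_0$ such that the sequence (1.4) has a weakly convergent subsequence.*

*(c) For all $u,x_0\in E$, the sequence (1.4) converges strongly to the unique zero $Qu$ of $A$ such that $\langle u-Qu,j(p-Qu)\rangle\le0$ for all $p\in A^{-1}(0)$.*

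*Proof.* We use Lemma 2.5 with $C=E$. The estimates for the iteration follow the pattern of [8].

Given $u$, define the sequence without errors by
$$v_0=u,\qquad\hat v_n=J_{r_n}v_n,\qquad v_{n+1}=\alpha_nu+(1-\alpha_n)\big(\beta_nv_n+(1-\beta_n)\hat v_n\big).$$
The points $v_n$ and $\hat v_n$ lie in every invariant set that contains $u$. Taking a ball centered at a zero shows that they are bounded. Also,
$$\|x_{n+1}-v_{n+1}\|\le(1-\alpha_n)\|x_n-v_n\|+\|e_{n+1}\|+\delta_n\|w_n-\hat v_n\|.$$
By Lemma 1.4, for every $x_0$,
$$\|x_n-v_n\|\to0.\tag{2.12}$$

Write $v_{n+1}=b_nv_n+(1-b_n)k_n$, where
$$b_n=(1-\alpha_n)\beta_n,\qquad k_n=\hat v_n+\frac{\alpha_n}{1-b_n}(u-\hat v_n).$$
We have $k_n-\hat v_n\to0$ and, by (1.3),
$$\|\hat v_{n+1}-\hat v_n\|\le\|v_{n+1}-v_n\|+|1-r_{n+1}/r_n|\,\|v_n-\hat v_n\|.$$
Lemma 1.3 therefore gives $\|v_n-\hat v_n\|\to0$. Using (1.3) again, we obtain for each $r>0$
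$$\|v_n-J_rv_n\|\le(1+|1-r/r_n|)\|v_n-\hat v_n\|\to0.\tag{2.13}$$

*(b) implies (a).* Let $D$ be invariant and $\delta>0$. Since $D$ meets $D(A)$, we can choose $u$ as in (b) with $\operatorname{dist}(u,D)\le\delta$. Then $\operatorname{dist}(v_n,D)\le\delta$ for all $n$. By (2.12) and (2.13), a subsequence of $\{v_n\}$ belongs to $\mathcal W$. So (W) holds, and Lemma 2.5 gives (a).

*(a) implies (c).* By Lemma 2.5, $q_s=J_su$ converges to $q=Qu$. The vectors $a_n=(v_n-\hat v_n)/r_n\in A\hat v_n$ tend to zero. For fixed $s$, accretivity gives
$$\langle u-q_s,j(\hat v_n-q_s)\rangle\le s\|a_n\|\,\|\hat v_n-q_s\|\to0.$$
Hence
$$\limsup_n\langle u-q,j(\hat v_n-q_s)\rangle\le\|q-q_s\|\sup_n\|\hat v_n-q_s\|.$$
Let $s\to\infty$. Since $\langle u-q,j(\cdot)\rangle$ is uniformly continuous on bounded sets and $v_n-\hat v_n\to0$, we obtain
$$\limsup_n\langle u-q,j(v_n-q)\rangle\le0.$$
The subgradient inequality for $\|\cdot\|^2$ gives
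$$\|v_{n+1}-q\|^2\le(1-\alpha_n)\|v_n-q\|^2+2\alpha_n\langle u-q,j(v_{n+1}-q)\rangle.$$
Lemma 1.4, applied with the positive part of the last term, shows that $v_n\to q$. By (2.12), $x_n\to q$.

Finally, (c) clearly implies (b). $\square$

**Corollary 2.9.** *In the setting of Theorem 2.8, conclusion (c) holds if $J_1$ maps bounded sets to relatively weakly compact sets.*

*Proof.* The sequence $\{J_nu\}$ is bounded, and $\|J_nu-J_1J_nu\|\to0$ by (1.3). Hence (a) holds. $\square$

**Remark 2.10.** Corollary 2.9 contains [8, Theorem 2.5]. Its hypothesis is automatic in reflexive spaces, and the conditions $\inf r_n>0$ and $|r_{n+1}-r_n|\to0$ used there imply $r_{n+1}/r_n\to1$.

It remains to show that the hypotheses of Theorem 2.1 are needed. We use a standard dual renorming [20, Chapter II], arranged so that prescribed linear operators become contractions.

**Lemma 2.11.** *Let $X$ be a Banach space, and let $N$ be an equivalent weak\* lower semicontinuous norm on $X^*$. Let $h_i\in X$ satisfy*
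$$H(\psi):=\Big(\sum_i\psi(h_i)^2\Big)^{1/2}\le N(\psi)\qquad(\psi\in X^*).$$
*Then $|\cdot|_*=(N^2+H^2)^{1/2}$ is dual to an equivalent norm $|\cdot|$ on $X$, and the following hold.*

*(i) The restriction of $|\cdot|$ to the closed linear span of the $h_i$ is uniformly Gâteaux differentiable.*

*(ii) Let $L$ be a bounded linear operator on $X$ with $N(L^*\psi)\le N(\psi)$ and $(N+H)(L^*\psi)\le(N+H)(\psi)$ for all $\psi$. Then $|Lx|\le|x|$ for all $x$.*

*Proof.* The norm $|\cdot|_*$ is equivalent and weak\* lower semicontinuous, so it is a dual norm. The parallelogram law for $H$ gives
$$H(\psi-\psi')^2\le2|\psi|_*^2+2|\psi'|_*^2-|\psi+\psi'|_*^2.\tag{2.14}$$

Let $h$ be a finite linear combination of the $h_i$, so that $|\psi(h)|\le c_hH(\psi)$ for some constant $c_h$. Let $|x|=1$ and $t>0$ with $t|h|\le1/2$, and choose unit functionals $\psi^\pm$ norming $x\pm th$. Then $(\psi^++\psi^-)(x)\ge2-4t|h|$. By (2.14),
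$$|x+th|+|x-th|-2\le t(\psi^+-\psi^-)(h)\le4c_ht\sqrt{t|h|}.$$
By homogeneity, (1.1) holds for $h$. The directions satisfying (1.1) form a closed set, which proves (i).

For (ii), write $N,H$ for the values at $\psi$ and $N',H'$ for those at $L^*\psi$. Then
$$H'^2-H^2\le(N-N')(H+H')\le N^2-N'^2.\qquad\square$$

**Example 2.12.** *There are an equivalent smooth norm on a separable space $L^1(\Omega)$, a weakly compact convex set $C$, a nonexpansive $T:C\to C$ and a closed linear hyperplane $Y$ with the following properties.*

*(i) $T$ has fixed points, but its path with anchor $0$ does not converge strongly.*

*(ii) The norm of $Y$ is uniformly Gâteaux differentiable, and $T$ maps the nonempty weakly compact convex set $C\cap Y$ into itself without a fixed point.*

By (i), smoothness does not suffice in Theorem 2.1. By (ii), the assumption $F(T)\ne\emptyset$ cannot be omitted even when the domain is weakly compact, and $Y$ fails the weak fixed point property. The mapping below is related to Alspach's example [21] and to the averaged version of it in [22].

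*Proof.* Give $\Omega=[-1,1]^{\mathbb N}$ the product of the uniform probability measures. Let $P_n$ integrate out the coordinates $\omega_1,\dots,\omega_n$, with $P_0=I$. Functions of finitely many coordinates are dense in $L^1(\Omega)$, so $P_nv\to\int v$ in norm for every $v$. Put
$$C=\{x:-1\le x\le1\},\qquad Y=\Big\{x:\int x=0\Big\}.$$
The order interval $C$ is weakly compact. For $x\in C$ define
$$U_nx=\operatorname{sgn}(P_nx-\omega_n),\qquad Tx=\sum_{n\ge1}2^{-n}U_nx.$$

*Fixed points.* The function $U_nx$ takes the values $\pm1$ almost everywhere. Since $\frac12\int_{-1}^1\operatorname{sgn}(a-t)\,dt=a$ for $a\in[-1,1]$,
$$P_mU_nx=U_nx\quad(m<n),\qquad P_mU_nx=P_mx\quad(m\ge n).$$
Thus $T$ maps $C$ into $C$, preserves integrals, and fixes the constants $\pm1$.

If $Tx=x$, applying $P_m$ gives $P_mx=\sum_{n>m}2^{m-n}U_nx$. Hence
$$2P_{m-1}x-P_mx=U_mx.$$
The right side has $L^1$ norm one, while the left side tends to $\int x$. So $T$ has no fixed point in $Y$. The path with anchor $0$ stays in $C\cap Y$. A strong limit of it would be a fixed point, so it has none.

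*Linearization of differences.* Fix $x,y\in C$. Put
$$k_n=\frac{U_nx-U_ny}{P_nx-P_ny}$$
where the denominator is nonzero, and $k_n=1$ elsewhere. Then $k_n\ge0$ and $P_nk_n=1$. Hence, for every $v\in L^1(\Omega)$,
$$\|k_nP_nv\|_1=\|P_nv\|_1,\qquad P_m(k_nP_nv)=P_mv\quad(m\ge n).$$
The operator $Lv=\sum_n2^{-n}k_nP_nv$ is therefore a linear contraction of $L^1(\Omega)$, and
$$L(x-y)=Tx-Ty.$$
Let $X_m=\ker P_m$ for $m\ge1$. For $v\in X_m$, the terms of $Lv$ with $n\ge m$ vanish. Consequently
$$L(X_m)\subset X_m,\qquad\|Lv\|_1\le(1-2^{-m})\|v\|_1\quad(v\in X_m).\tag{2.15}$$

*The norm.* The spaces $X_m$ increase, and their union is dense in the separable space $Y$. We can thus choose $h_m\in X_m$ with $\|h_m\|_1\le4^{-m}$ whose linear span is dense in $Y$. For $\psi\in L^\infty(\Omega)$, let $\nu_m(\psi)$ be the norm of its restriction to $(X_m,\|\cdot\|_1)$, and put
$$N(\psi)=\|\psi\|_\infty+\sum_m2^{-m}\nu_m(\psi),\qquad\sigma(\psi)=\sum_m4^{-m}\nu_m(\psi).$$
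Then $N$ is an equivalent weak\* lower semicontinuous norm, and $H\le\sigma\le N$. Let $|\cdot|$ be the norm given by Lemma 2.11. Its restriction to $Y$ is uniformly Gâteaux differentiable. By (2.15),
$$N(L^*\psi)\le N(\psi)-\sigma(\psi),\qquad H(L^*\psi)\le\sigma(L^*\psi)\le\sigma(\psi).$$
Lemma 2.11(ii) gives $|Tx-Ty|\le|x-y|$. The norm does not depend on $x$ and $y$, so $T$ is nonexpansive.

*Smoothness.* It suffices to show that $|\cdot|_*$ is strictly convex. Suppose that a segment $[\psi,\psi']$ lies on its unit sphere. By (2.14), $\psi'-\psi$ vanishes on $Y$, so it is a constant function. Then $H$ and all $\nu_m$ are constant on the segment, and hence so is $\|\cdot\|_\infty$. But the function
$$a\mapsto\|\psi+a\|_\infty=\max\{\operatorname{ess\,sup}\psi+a,\ -\operatorname{ess\,inf}\psi-a\}$$
is constant on no nondegenerate interval. Thus $\psi=\psi'$. $\square$

**Example 2.13.** *There are an equivalent uniformly Gâteaux differentiable norm on $c_0$, a bounded closed convex set $C$, a nonexpansive $T:C\to C$ with a fixed point, and an anchor whose path has a weak cluster point but does not converge strongly.*

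So condition (a) of Theorem 2.1 is not automatic, and the theorem does not hold one anchor at a time.

*Proof.* Index the coordinates by $n\ge0$, and write $\mathbf e_n$ for the unit vectors. Let $C=\{x\in c_0:0\le x(n)\le1\text{ for all }n\}$ and $\varepsilon_n=1/n!$. Define $(Tx)(0)=x(0)$ and
$$(Tx)(n)=(1-\varepsilon_n)x(n)+\varepsilon_n\min\Big\{x(0),\ 1-\sup_{m>n}x(m)\Big\}\qquad(n\ge1).$$
Then $T(C)\subset C$ and $T0=0$.

Fix $x,y\in C$. The minimum above is 1-Lipschitz for the supremum norm in the coordinates $\{0\}\cup\{m:m>n\}$. Hence $Tx-Ty=L(x-y)$ for a bounded linear operator on $c_0$ of the form
$$(Lv)(0)=v(0),\qquad(Lv)(n)=(1-\varepsilon_n)v(n)+\varepsilon_nc_nv(m_n),$$
where $|c_n|\le1$ and either $m_n=0$ or $m_n>n$.

Put $\lambda_0=1$ and $\lambda_n=2+2^{1-n}$ for $n\ge1$. In Lemma 2.11 take
$$N(\psi)=\sum_{n\ge0}\lambda_n|\psi_n|,\qquad h_n=2^{-n-1}\mathbf e_n.$$
In both cases for $m_n$ we have $2^{-n-1}+2^{-m_n-1}\le\lambda_n-\lambda_{m_n}$. With $\sigma=\sum_{n\ge1}\varepsilon_n|\psi_n|(\lambda_n-\lambda_{m_n})$, the triangle inequality gives
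$$N(L^*\psi)\le N(\psi)-\sigma,\qquad H(L^*\psi-\psi)\le\sigma.$$
By Lemma 2.11, the resulting norm is uniformly Gâteaux differentiable and $T$ is nonexpansive.

Take the anchor $\mathbf e_0$ and write $s=(1-t)/t$. The path satisfies $x_t(0)=1$ and
$$x_t(n)=\frac{s\varepsilon_n}{1+s\varepsilon_n}\Big(1-\sup_{m>n}x_t(m)\Big)\qquad(n\ge1).$$
Choose $t_k$ so that $s=k!\sqrt k$. Then $s\varepsilon_{k+1}\to0$ and $s\varepsilon_k\to\infty$. It follows in turn that
$$\sup_{m>k}x_{t_k}(m)\to0,\qquad x_{t_k}(k)\to1,\qquad\max_{1\le n<k}x_{t_k}(n)\le1-x_{t_k}(k)\to0.$$
Thus $\|x_{t_k}-\mathbf e_0-\mathbf e_k\|_\infty\to0$. The sequence $\{x_{t_k}\}$ converges weakly to $\mathbf e_0$, but not strongly. $\square$
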